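\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Sparsity Threshold of NNLS for Covariance Matching\\ with Large Random Spherical Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study non-negative least squares (NNLS) for recovering sparse weights from a sum of $n$ rank-one $L\times L$ matrices, generated by independent uniform points on the complex sphere. This biased model underlies covariance-based activity detection. For $L\to\infty$ and $n/L^2\to\infty$ we determine, up to a factor $1+o(1)$, the largest sparsity at which all non-negative vectors are recovered from noiseless data. It is $L^2/(2e\ln(n/L^2))$ if $\ln n=o(L)$. For $n=e^{RL}$ it follows an explicit curve, which reaches the trivial value $L$ at $R\approx0.254$. We also find the threshold for a fixed support. For a small constant $c$, recovery is robust in $\ell_1$ whenever $s\ln(en/s)\le cL^2$ and $n\le e^{cL}$. Thus the squared logarithm in the known guarantees can be removed in $\ell_1$. We show that it cannot be removed in $\ell_2$.
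\end{abstract}

\section{INTRODUCTION}

A sparse non-negative vector can be recovered without a regularizer if the measurements are biased. Kueng and Jung \cite{KJ} derived such guarantees for NNLS from the null space property (NSP). Shadmi, Jung and Caire \cite{SJC} proved that $m\gtrsim s\ln(n/s)$ independent subgaussian rows give the NSP, whatever their bias.

One motivation in \cite{SJC} is covariance matching, which lies outside the model of that paper. In massive random access \cite{HJC}, each of $n$ users or messages has a pilot of length $L$. A receiver with many antennas estimates the covariance of the received signal and looks for the $s$ active pilots. This gives $L^2$ real measurements whose bias is the identity matrix. The measurements are strongly dependent, since each column has only about $2L$ degrees of freedom. The basic question is how large $s$ can be.

Fengler, Haghighatshoar, Jung and Caire \cite{FHJC} proved that NNLS recovers all $s$-sparse non-negative vectors, with $\ell_2$-error bounds, if
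\begin{equation}\label{eq:old}
s\ln^2(en/s)\le cL^2 .
\end{equation}
Jaensch and Jung \cite{JJ} treated subgaussian pilots. Both works rest on the restricted isometry theorem of Adamczak et al.\ \cite{ALPT}, where the squared logarithm originates. Chen et al.\ \cite{CSLY} linked non-negative identifiability to consistency of the maximum likelihood detector and located its phase transition numerically.

For $m$ independent Gaussian measurements and known $\ell_1$-norm, Donoho and Tanner \cite{DT} studied the regime where $n/m\to\infty$ subexponentially. They found the threshold $m/(2\ln(n/m))$ for a fixed support, and the sufficient sparsity level $m/(2e\ln(n/m))$ for all supports. Their angle formulas need a rotation invariance that rank-one columns lack.

{\bf Our contribution:} We determine both thresholds for covariance matching when $n/L^2\to\infty$. This includes the exponentially large codebooks of unsourced random access. Put
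\[
\Lambda=\ln\frac n{L^2},\qquad R=\frac\Lambda L,\qquad
r(x)=1+(x-1)\ln\Big(1-\frac1x\Big)=\sum_{i\ge1}\frac{x^{-i}}{i(i+1)}\quad(x\ge1),
\]
\begin{equation}\label{eq:ab}
\beta(R)=\min\{x\ge1: r(x)\le R\},\qquad
\alpha(R)=\min\Big\{x\ge1:\int_x^{\beta(R)}r\le R\,\beta(R)\Big\}.
\end{equation}

\begin{Theorem}[informal]
Let the pilots be independent and uniform on the complex sphere, and let $L\to\infty$, $n/L^2\to\infty$. The noiseless sparsity threshold of NNLS is $\alpha(R)L$ for all supports simultaneously and $\beta(R)L$ for a fixed support. If $\ln n=o(L)$, these are asymptotic to
\[
\frac{L^2}{2e\ln(n/L^2)}\qquad\text{and}\qquad\frac{L^2}{2\ln(n/L^2)} .
\]
\end{Theorem}
Theorem~\ref{thm:main} is the precise version. Theorem~\ref{thm:robust} gives a robust $\ell_1$-guarantee with a single logarithm for $n\le e^{cL}$, though not up to the sharp constant. Proposition~\ref{prop:l2} shows that the $\ell_2$-guarantee needs the squared logarithm. Our results therefore cannot come from a restricted isometry or from the $\ell_2$-NSP. We count near-critical points of a log-determinant program instead.

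\section{SYSTEM MODEL AND OBJECTIVES}

Let $a_1,\dots,a_n\sim\mathcal{CN}(0,I_L)$ be independent and $u_j=a_j/\|a_j\|_2$. The pilots are $\sqrt L\,u_j$. For $w\in\mathbb R^n$ define
\[
\A(w)=L\sum_jw_ju_ju_j^*,\qquad \A_0(w)=\A(w)-\Big(\sum_jw_j\Big)I,\qquad X(w)=\sum_jw_ja_ja_j^* .
\]
The debiased map $\A_0$ is the traceless part of $\A$. We observe $\Sigma=\A(x)+E$ with $x\ge0$ and solve
\begin{equation}\label{eq:nnls}
\hat x\in\arg\min_{z\ge0}\|\Sigma-\A(z)\|_F .
\end{equation}
We write $\sigma_s(x)_1$ for the $\ell_1$-distance from $x$ to the $s$-sparse vectors and $\|\cdot\|$ for the spectral norm. ``W.h.p.'' means with probability tending to one as $L\to\infty$. Except in Section~\ref{sec:nsp} and Appendix~A, we assume $\Lambda\to\infty$. Constants $c,C>0$ may change from line to line and may depend on parameters declared fixed.

\subsection{Recoverable Supports}
\begin{definition}
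A set $S\subset[n]$ is \emph{recoverable} if no $v\ne0$ satisfies $X(v)=0$ and $v_j\ge0$ for all $j\notin S$. Let $s^*$ be the largest $s$ for which all sets of size $s$ are recoverable.
\end{definition}
The maps $X$ and $\A$ differ by a positive scaling of columns. Hence, for $E=0$, a vector $x\ge0$ is the unique solution of \eqref{eq:nnls} exactly when its support is recoverable. Geometrically, $s^*$ is the neighborliness of the convex hull of the $u_ju_j^*$.

Subsets of recoverable sets are recoverable. Almost surely
\begin{equation}\label{eq:trivial}
s^*\ge L-1 .
\end{equation}
Indeed, any $L$ pilots are linearly independent. For $|S|<L$, pairing $X(v)=0$ with the projection onto $\{a_j:j\in S\}^\perp$ gives $v_{S^c}=0$, and then $v=0$.

We record some facts about \eqref{eq:ab}. By the series, $xr(x)$ decreases from $1$ to $1/2$. The function $\int_1^xr-xr(x)$ increases to infinity and is negative at $x=2$, where $\int_1^2r=1/2$ and $r(2)=1-\ln2$. Let $\beta_c>2$ be its zero and $R_c=r(\beta_c)<0.31$. Then $\alpha=1$ exactly for $R\ge R_c$. For $R\le R_c$,
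\begin{equation}\label{eq:facts}
\beta>2,\qquad \int_\alpha^\beta r=\beta R\in[\tfrac12,1],\qquad \sqrt e\le\beta/\alpha\le e^2 .
\end{equation}

\subsection{Distance from the Bias}
We measure the distance of a Hermitian matrix from $I$ by the convex function
\[
D(Y)=\tr Y-L-\ln\det Y\ \ge0,
\]
with $D(Y)=\infty$ unless $Y\succ0$. Considering each eigenvalue gives $\|Y-I\|_F\le C(1+D(Y))$.

For real $t\ge L$, the complex Wishart law with $t$ degrees of freedom and mean $I$ is \cite{Goodman}
\begin{equation}\label{eq:wishart}
M_t\,e^{-tD(Y)}\,d\omega(Y),\qquad d\omega(Y)=\frac{dY}{(\det Y)^L},\qquad M_t=\frac{(t/e)^{tL}}{\Gamma_L(t)},
\end{equation}
where $\Gamma_L(t)=\pi^{L(L-1)/2}\prod_{i=0}^{L-1}\Gamma(t-i)$. For $|J|=t$ it is the law of $Y_J=|J|^{-1}\sum_{j\in J}a_ja_j^*$. Let $d(t)=(\ln M_t)'$. Under \eqref{eq:wishart}, $D$ has mean $d(t)$ and variance $-d'(t)$. In particular $d$ is positive and decreasing.

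\begin{lemma}\label{lem:wishart}
Fix $c_0>0$. Uniformly for $t\ge s\ge(1+c_0)L$,
\begin{equation}\label{eq:ratio}
d(t)=(1+O(1/L))\,L\,r(t/L),\qquad \ln\frac{M_t}{M_s}=(1+O(1/L))\,L^2\int_{s/L}^{t/L}r .
\end{equation}
For a fixed set $J$ of size $t$, w.h.p.
\begin{equation}\label{eq:typical}
|D(Y_J)-d(t)|\le d(t)/\sqrt L,\qquad\|Y_J-I\|\le C\sqrt{L/t},\qquad Y_J\succeq cI .
\end{equation}
\end{lemma}
\begin{proof}
We have $d(t)=L\ln t-\sum_{i=0}^{L-1}\psi(t-i)$, where the digamma function satisfies $\psi(x)=\ln x+O(1/x)$. Comparison with an integral gives $d(t)=Lr(t/L)+O(L/t)$. Since $Lr(t/L)\ge L^2/(2t)$, this proves \eqref{eq:ratio}. From $\psi'(x)\le1/x+1/x^2$ we get $-d'(t)=O(L^2/t^2)$, so Chebyshev's inequality gives the first part of \eqref{eq:typical}. The other two are the standard bounds on extreme singular values of Gaussian matrices \cite{AS}.
\end{proof}

\subsection{The Cone of the Pilots and the Limit of $\ell_2$-Guarantees}
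Matrices close to the bias in the sense of $D$ can be imitated by inactive pilots. The proof is the usual half-space depth argument for random convex hulls (see, e.g., \cite{HLO}). Let $\gamma_Y$ be the density of $\mathcal{CN}(0,Y)$.

\begin{lemma}\label{lem:cone}
Fix $\epsilon\in(0,1)$. W.h.p., every $Y$ with $D(Y)+9\|Y-I\|_F\le(1-\epsilon)\Lambda$ is a non-negative combination of the matrices $a_ja_j^*$ with $j>n/2$.
\end{lemma}
\begin{proof}
Take such a $Y$, a Hermitian $H$ with $\tr HY>0$, and $a=Y^{1/2}g$ with $g\sim\mathcal{CN}(0,I)$. The variable $\xi=a^*Ha-\tr HY$ is a combination of independent centered exponentials, so $\E\xi^4\le9(\E\xi^2)^2$. H\"older's inequality gives $\E\xi_+\ge(\E\xi^2)^{1/2}/6$, hence $\Pb(\xi>0)\ge1/36$. Moreover,
\[
\ln\frac{\gamma_Y(a)}{\gamma_I(a)}=D(Y)+g^*(Y-I)g-\tr(Y-I)
\]
has variance $\|Y-I\|_F^2$. It exceeds $(1-\epsilon)\Lambda$ with probability at most $1/81$. Therefore $\{a:a^*Ha>0\}$ has standard Gaussian measure greater than $p=e^{-(1-\epsilon)\Lambda}/72$.

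Sets of this form have VC dimension at most $L^2$. By the $\varepsilon$-net theorem \cite{BEHW}, $CL^2p^{-1}\ln(1/p)$ independent samples w.h.p.\ meet all of them that have measure greater than $p$. This number is $o(n)$. So no $H$ separates any such $Y$ from the cone.
\end{proof}

\begin{proposition}\label{prop:l2}
Let $\Lambda\to\infty$ with $\Lambda\le L$. W.h.p.\ the following holds. If any decoder $\Delta$ satisfies $\|\Delta(\A(x))-x\|_2\le K\sigma_s(x)_1/\sqrt s$ for all $x\ge0$, then $s\ln^2(n/L^2)\le(42KL)^2$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:cone} there are $z,z'\ge0$, supported on $\{j>n/2\}$, with $\A(z)=I$ and $\A(z')=I+\frac\Lambda{20}u_1u_1^*$. The vectors $x=z+\frac\Lambda{20L}e_1$ and $z'$ have the same measurements. Taking traces shows that both have $\ell_1$-norm at most $1.05$. Hence $\Lambda/(20L)\le\|x-z'\|_2\le2.1K/\sqrt s$.
\end{proof}

\section{Main results}

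\subsection{A debiased $\ell_1$ null space property}\label{sec:nsp}
The obstruction in Proposition~\ref{prop:l2} sits in a single coordinate, and it does not affect $\ell_1$-bounds. The following lemma is proved in Appendix~A.

\begin{lemma}\label{lem:l1}
There is an absolute $c>0$ such that, for $1\le k\le n$, the inequality
\begin{equation}\label{eq:l1}
\|w\|_1\le C\frac{\sqrt k}L\|\A_0(w)\|_F
\end{equation}
holds with probability at least $1-Ce^{-cL}$ in each of the following senses.
\begin{itemize}
\item[(a)] For all $k$-sparse $w$, if $n\le e^{L/3}$, $k\le cL^2$ and $k\ln(en/k)\le KL^2$. Here $K$ is arbitrary and $C=C(K)$.
\item[(b)] For all $w$ whose $k$ largest entries in modulus carry at least a quarter of $\|w\|_1$, if $n\le e^{cL}$ and $k\ln(en/k)\le cL^2$. Here $C$ is absolute.
\end{itemize}
On the same event, $L/4\le\|a_j\|_2^2\le3L$ for all $j$.
\end{lemma}

\begin{Theorem}\label{thm:robust}
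There are absolute $c,C>0$ with the following property. Let $1\le s\le n\le e^{cL}$ and $s\ln(en/s)\le cL^2$. With probability at least $1-Ce^{-cL}$, for all $x\ge0$ and all $E$, every solution of \eqref{eq:nnls} satisfies
\[
\|\hat x-x\|_1\le4\sigma_s(x)_1+C\frac{\sqrt{s+L}}L\|E\|_F .
\]
\end{Theorem}
\begin{proof}
Let $v=\hat x-x$, so that $\|\A_0(v)\|_F\le\|\A(v)\|_F\le2\|E\|_F$. Let $S$ index the $s$ largest entries of $x$. Lemma~\ref{lem:l1}(b) gives $\|v_S\|_1\le\frac14\|v\|_1+C\sqrt s\|E\|_F/L$. As in \cite{KJ}, the bias controls the total mass: $|\sum_jv_j|=|\tr\A(v)|/L\le2\|E\|_F/\sqrt L$. Since $\hat x\ge0$,
\[
\|v\|_1=\sum_jv_j+2\|v_-\|_1\le\sum_jv_j+2\|v_S\|_1+2\sigma_s(x)_1 .
\]
Insert the two bounds and rearrange.
\end{proof}

\subsection{A density bound for signed Wishart sums}
The sharp constant comes from the next inequality. It changes the covariance of the pilots to the matrix that they themselves generate. The bound depends on the weights only through the number of positive ones.

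\begin{lemma}\label{lem:density}
Let $w$ be deterministic, with support $U$ and exactly $p\ge L$ positive entries, and put $X=X(w)$. For every measurable $\phi\ge0$,
\[
\E\Big[\mathbf 1_{X\succ0}\,\phi(X)\prod_{j\in U}\frac{\gamma_X(a_j)}{\gamma_I(a_j)}\Big]\le M_p\int_{Y\succ0}\phi(Y)\,d\omega(Y).
\]
\end{lemma}
\begin{proof}
The left side is the Lebesgue integral of $\phi(X)\prod_U\gamma_X(a_j)$ over $\{X\succ0\}$. First hold the vectors with negative weights fixed. Let $W$ be the diagonal matrix of positive weights, and let $B$ have columns $\sqrt{w_j}\,a_j$ for $w_j>0$. Then $Y=BB^*$ is $X$ plus a fixed positive semidefinite matrix.

Write $B=Y^{1/2}V$ with $VV^*=I$. In these coordinates $dB=\pi^{pL}\Gamma_L(p)^{-1}(\det Y)^{p-L}dY\,dV$, where $dV$ is the Haar probability measure. With $T=VW^{-1}V^*$,
\[
\prod_{w_j>0}\gamma_X(a_j)\,da_j=\frac{(\det Y)^{p-L}\exp(-\tr X^{-1}Y^{1/2}TY^{1/2})}{\Gamma_L(p)(\det X)^p(\det W)^L}\,dY\,dV .
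\]
Apply $e^{-\lambda}\le(p/e)^p\lambda^{-p}$ to each eigenvalue of the matrix in the exponent. The density is then at most
\[
M_p(\det Y)^{-L}(\det W)^{-L}(\det T)^{-p}.
\]
Now $\int(\det T)^{-p}dV=(\det W)^L$. This is the normalization of the matrix angular Gaussian law. It follows by writing the probability measure $\prod\gamma_I(a_j)da_j$ in the same coordinates and integrating out $Y$.

Since $dY=dX$ and $\det Y\ge\det X$, what remains is at most
\[
M_p\iint\phi(X)\,d\omega(X)\prod_{w_j<0}\gamma_X(a_j)\,da_j .
\]
For each $X$, the last product integrates to one.
\end{proof}

\subsection{Establishing recovery}
In this subsection $\Lambda\le L$. Fix $\epsilon\in(0,1)$ and put $\Lambda'=(1+\epsilon)\Lambda$. Given $k\asymp L^2/\Lambda$ and a constant $C_1$, call $U\subset[n]$ \emph{regular} if $|U|\le k$, $\|a_j\|_2^2\le3L$ on $U$, and
\[
\|w\|_1\le C_1\Lambda^{-1/2}\|X(w)-\lambda I\|_F
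\]
for all real $\lambda$ and all $w$ supported in $U$. Such $w$ satisfy
\begin{equation}\label{eq:apriori}
\|w\|_1\le C\Lambda^{-1/2}\big(1+D(X(w))\big).
\end{equation}
Let $\mathcal B_S$ be the event that some $w$ with regular support has $w_{S^c}\le0$ and $D(X(w))\le\Lambda'$.

\begin{lemma}\label{lem:reduce}
Let $n\le e^{L/3}$ and $s=O(L^2/\Lambda)$. For suitable $k$ and $C_1$, w.h.p.\ $\mathcal B_S$ occurs for every non-recoverable $S$ of size $s$.
\end{lemma}
\begin{proof}
Put $\eta=\epsilon/4$ and $k_0=\lceil KL^2/\Lambda\rceil$ with $K\ge2/\eta$. For $|J|=k_0$, \eqref{eq:wishart} and \eqref{eq:ratio} give
\[
\E e^{(1-\eta)k_0D(Y_J)}=M_{k_0}/M_{\eta k_0}\le\eta^{-2L^2}.
\]
Also $\binom n{k_0}\le e^{(1+o(1))k_0\Lambda}$ and $(1-\eta)(1+\epsilon)\ge1+\epsilon/2$. For a large constant $K$, Markov's inequality and a union bound show that w.h.p.\ $D(Y_J)\le\Lambda'$ for all $|J|=k_0$. Put $k=s+k_0$. By Lemma~\ref{lem:l1}(a), w.h.p.\ all sets of size at most $k$ are regular.

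Suppose $v\ne0$, $X(v)=0$ and $v_{S^c}\ge0$. By regularity, $v$ has more than $k_0$ positive entries. Let $\mu$ be the $k_0$-th largest, put $z=\min(v_+,\mu)$ entrywise, and scale $v$ so that $\|z\|_1=1$. Then $0\le z_j\le1/k_0$. So $X(z)$ is a convex combination of the $Y_J$, and $D(X(z))\le\Lambda'$. The vector $w=z-v$ is $k$-sparse and non-positive outside $S$, and $X(w)=X(z)$.
\end{proof}

We bound $\Pb(\mathcal B_S)$ using the stationarity conditions of a log-determinant program, as in $D$-optimal design \cite{KW}. A linear perturbation turns one minimizer into a set of near-critical points. Its expected volume can then be bounded, in the manner of the Kac--Rice method.

\begin{proposition}\label{prop:first}
Let $|S|=s$, $L\le s\le t=O(L^2/\Lambda)$ and $d(s)\ge\Lambda'$. Then
\[
\Pb(\mathcal B_S)\le\frac{M_s}{M_t}\exp\big((t-s)\Lambda'+o(L^2)\big).
\]
\end{proposition}
\begin{proof}
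Define the convex function $f(w)=\varphi(D(X(w)))$, where $\varphi(x)=x+(x-\Lambda')_+^3$. Abbreviating $X=X(w)$ and $D=D(X)$, we have
\[
\partial_jf=\varphi'(D)\,g_j,\qquad g_j=a_j^*(I-X^{-1})a_j .
\]
Let $b=C_2\sqrt\Lambda$ with a large constant $C_2$. For $U\subset[n]$, let $\mathcal W_U$ be the set of $w$ with support exactly $U$ such that
\begin{itemize}
\item $w_{S^c}\le0$, $\|w\|_1\le b$ and $D\le\Lambda'+b$;
\item $\partial_jf\in[0,1]$ if $w_j>0$, and $\partial_jf\in[\Lambda,\Lambda+1]$ if $w_j<0$.
\end{itemize}

\emph{Step 1: the event forces volume.} Let $w^0$, with support $U_0$, witness $\mathcal B_S$. Consider the unit cube of $\theta\in\mathbb R^{U_0}$ with $\theta_j\in[0,1]$ if $w_j^0>0$ and $\theta_j\in[\Lambda,\Lambda+1]$ if $w_j^0<0$. For each $\theta$, minimize $f(w)-\langle\theta,w\rangle$ over the closed orthant of $\mathbb R^{U_0}$ that contains $w^0$.

By \eqref{eq:apriori}, the objective at $w^0$ is $O(\Lambda^{3/2})$, and $\langle\theta,w\rangle\le\|w\|_1\le(1+D)/2$ throughout the orthant. So a minimizer exists and satisfies $(D-\Lambda')_+^3=O(\Lambda^{3/2})$. Thus $D\le\Lambda'+b$, and $\|w\|_1\le b$ by \eqref{eq:apriori}. On its support $U$ it satisfies $\partial_jf=\theta_j$, so it lies in $\mathcal W_U$. The cube is therefore covered by the sets $\{\theta:\theta_U\in\nabla_Uf(\mathcal W_U)\}$ with $U\subset U_0$.

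On $\mathcal W_U$, both $g_j$ and $a_j^*X^{-1}a_j$ lie in $[0,3L]$ for $j\in U$. The Hessian of $f$ is positive semidefinite, with diagonal entries
\[
\varphi'(D)(a_j^*X^{-1}a_j)^2+\varphi''(D)g_j^2\le C\Lambda L^2 .
\]
Hadamard's inequality and the area formula now give
\begin{equation}\label{eq:volume}
\mathbf 1_{\mathcal B_S}\le\sum_{|U|\le k}(C\Lambda L^2)^{|U|}\vol_{|U|}(\mathcal W_U).
\end{equation}

\emph{Step 2: one weight vector.} Fix $w$ with support $U$, $|U|\le k$, having $p$ positive and $q$ negative entries. It can lie in $\mathcal W_U$ only if $L\le p\le s$. If it does, then $\tr X-L=\sum_jw_jg_j\le b$, because $\varphi'\ge1$. Hence, for $j\in U$,
\[
\ln\frac{\gamma_X(a_j)}{\gamma_I(a_j)}=-\ln\det X+g_j\ge D+g_j-b .
\]
For $w_j>0$ we have $g_j\ge0$. For $w_j<0$ we have $D+g_j\ge\Lambda$: either $D>\Lambda'$, or $\varphi'(D)=1$ and $g_j\ge\Lambda$. The product of the likelihood ratios is thus at least $e^{pD+q\Lambda-kb}$.

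Since $D\le\Lambda'+b$, we also have $e^{-pD}\le e^{(t-p)(\Lambda'+b)}e^{-tD}$. Apply Lemma~\ref{lem:density} with $\phi=e^{-tD}$ and note that $(k+t)b=o(L^2)$. This gives
\[
\Pb(w\in\mathcal W_U)\le e^{-q\Lambda+o(L^2)}\,\frac{M_p}{M_t}e^{(t-p)\Lambda'} .
\]
The right side is largest at $p=s$, because $d\ge\Lambda'$ on $[L,s]$.

\emph{Step 3: summation.} Take expectations in \eqref{eq:volume} and use Fubini's theorem. There are at most $2^s$ choices of positive indices and $\binom nq\le e^{q\Lambda}L^{2q}/q!$ choices of negative ones. For given signs and $u=p+q$, the weights range over a volume at most $b^u/u!$. The factors $e^{\pm q\Lambda}$ cancel. As $q\le u\le k\asymp L^2/\Lambda$, the remaining factor is
\[
2^s\sum_{q\le u\le k}\frac{L^{2q}}{q!}\,\frac{(C\Lambda bL^2)^u}{u!}\le\Lambda^{O(L^2/\Lambda)}=e^{o(L^2)} .\qedhere
\]
\end{proof}

\subsection{Establishing failure}
By Lemma~\ref{lem:cone}, a support fails if its sample covariance is too close to $I$. The next lemma, proved in Appendix~B, shows that such a support exists as soon as the expected number of them is exponentially large.

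\begin{lemma}\label{lem:select}
Let $R\le R_c$ and fix $\delta\in(0,1/2]$. There is $\epsilon=\epsilon(\delta)>0$ such that w.h.p.\ some $S\subset\{j\le n/2\}$ satisfies
\[
|S|\le\lceil(1+\delta)\alpha L\rceil,\qquad D(Y_S)\le(1-\epsilon)\Lambda,\qquad\|Y_S-I\|_F=O(\sqrt\Lambda).
\]
\end{lemma}

\subsection{Main theorem}
\begin{Theorem}\label{thm:main}
Let the $n$ pilots be independent and uniform on a sphere in $\mathbb C^L$, with $L\to\infty$ and $n/L^2\to\infty$. Let $R=L^{-1}\ln(n/L^2)$, and let $\alpha,\beta$ be given by \eqref{eq:ab}.
\begin{itemize}
\item[(i)] $s^*/(\alpha(R)L)\to1$ in probability.
\item[(ii)] Fix $\delta>0$. A deterministic set $S$ is w.h.p.\ recoverable if $|S|\le(1-\delta)\beta(R)L$. It is w.h.p.\ not recoverable if $|S|\ge(1+\delta)\beta(R)L$.
\end{itemize}
In particular, in probability, $s^*\sim L^2/(2e\ln(n/L^2))$ if $\ln n=o(L)$, and $s^*\sim L$ if $R\ge R_c$.
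\end{Theorem}
\begin{proof}
Fix $\delta\in(0,1/4)$. In the two recovery arguments take $\epsilon=\delta^2/4$ and $t=\beta L$.

\emph{Recovery in (i).} By \eqref{eq:trivial} we may assume $(1-2\delta)\alpha\ge1$. Then $R<R_c$, so $n\le e^{L/3}$ for large $L$. Let $s=\lfloor(1-\delta)\alpha L\rfloor\ge(1+\delta/2)L$. We have $r(x)\ge\beta R/x$ for $x\le\beta$, so \eqref{eq:ratio} gives $d(s)\ge\Lambda'$. Since $\binom ns\le e^{s\Lambda+o(L^2)}$, Proposition~\ref{prop:first} and \eqref{eq:facts} yield
\[
\frac1{L^2}\ln\sum_{|S|=s}\Pb(\mathcal B_S)\le(1+\epsilon)\beta R-\int_{s/L}^\beta r+o(1)
\le\epsilon-\int_{s/L}^\alpha r+o(1)\le\epsilon-\frac\delta2+o(1).
\]
By Lemma~\ref{lem:reduce}, w.h.p.\ $s^*\ge s$.

\emph{Recovery in (ii).} Likewise assume $(1-2\delta)\beta\ge1$, so that $R<1$, and let $|S|=s=\lfloor(1-\delta)\beta L\rfloor$. Again $d(s)\ge\Lambda'$, and
\[
\frac1{L^2}\ln\Pb(\mathcal B_S)\le\epsilon\beta R-\int_{s/L}^\beta(r-R)+o(1)\le-\beta R\Big(\frac{\delta^2}2-\epsilon\Big)+o(1)\le-\frac{\delta^2}8+o(1).
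\]
If $R\le0.32$, Lemma~\ref{lem:reduce} completes the argument.

If $R>0.32$, take $k=s$. Lemma~\ref{lem:l1}(a), applied to the pilots in $S$ alone, shows that $S$ is w.h.p.\ regular. Let $X$ minimize $D$ over the real span of $\{a_ja_j^*:j\in S\}$, and put $Q=X^{-1}-I$. Stationarity gives $a_j^*Qa_j=0$ on $S$, and hence $\tr X=L$. Outside $\mathcal B_S$ we have $D(X)>\Lambda'$. For $j\notin S$, conditionally on the pilots in $S$,
\[
\Pb(a_j^*Qa_j\le0)\le\E e^{-a_j^*Qa_j}=\det X=e^{-D(X)} .
\]
Since $ne^{-\Lambda'}\to0$, w.h.p.\ $a_j^*Qa_j>0$ for all $j\notin S$. If $X(v)=0$ and $v_{S^c}\ge0$, pairing with $Q$ gives $v_{S^c}=0$. Regularity then gives $v=0$.

\emph{Failure.} Adding pilots cannot make a set recoverable. As $\alpha$ and $\beta$ are continuous, we may assume $R\le R_c$ in (i) and $R\le1$ in (ii). For (i), take $S$ from Lemma~\ref{lem:select}. For (ii), by symmetry take $S=\{1,\dots,\lceil(1+\delta)\beta L\rceil\}$. Since $xr(x)$ decreases, Lemma~\ref{lem:wishart} then gives $D(Y_S)\le(1+o(1))\Lambda/(1+\delta)$ and $\|Y_S-I\|_F=O(\sqrt\Lambda)$ w.h.p. In both cases Lemma~\ref{lem:cone} writes $Y_S$ as a non-negative combination of matrices indexed outside $S$. So $S$ is not recoverable.

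Finally, $r(x)=1/(2x)+O(x^{-2})$ implies $\beta\sim1/(2R)$ and $\ln(\beta/\alpha)\to1$ as $R\to0$.
\end{proof}

\section{NUMERICAL VALUES}
An antiderivative of $r$ is $\frac12[x+\ln x+(x-1)^2\ln(1-1/x)]$. Hence $\beta_c$ solves $\ln x=x+1+(x^2-1)\ln(1-1/x)$, which gives $\beta_c\approx2.33$ and $R_c\approx0.254$ nats per pilot symbol. The table lists rounded values of \eqref{eq:ab}; it is not a simulation.
\begin{center}
\begin{tabular}{l|ccccc}
$R$&$0.01$&$0.1$&$R_c$&$0.5$&$\ge1$\\\hline
$\alpha$ (all supports)&$18.6$&$2.07$&$1$&$1$&$1$\\
$\beta$ (fixed support)&$50.3$&$5.34$&$2.33$&$1.40$&$1$
\end{tabular}
\end{center}
These numbers are the factors by which covariance matching outperforms the subspace argument behind \eqref{eq:trivial}.

\section{Conclusions}
For random spherical pilots with $n/L^2\to\infty$, the noiseless thresholds of NNLS are governed by the log-determinant distance from the bias. For subexponential codebooks they have the Donoho--Tanner constants, while exponential codebooks follow the curves \eqref{eq:ab}. The squared logarithm in \eqref{eq:old} is the price of an $\ell_2$-guarantee. We have not shown that the constants in the robust bound stay bounded at every fixed fraction of the sharp threshold. Theorem~\ref{thm:main} also does not cover bounded $n/L^2$ or other pilot distributions.

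\section*{APPENDIX}
\subsection*{A. Proof of Lemma~\ref{lem:l1}}
We may assume that $L$ is large. Put $\rho=1$ in case (a) and $\rho=1/4$ in case (b). In both cases $n\le e^{\rho L/3}$, and the $k$ largest entries of $w$ carry at least $\rho\|w\|_1$. The bounds on $\|a_j\|_2^2$ fail with probability at most $2ne^{-0.6L}$, by Chernoff's inequality. Let $\|w\|_1=1$, $h=\lfloor\rho L/400\rfloor$ and $h'=\min(h,k)$.

\emph{Case 1: the $h'$ largest entries carry at least $0.9\rho$.} We adapt the ordering argument for expanders from \cite{BGIKS}. For a sequence of distinct indices, let $\varepsilon_i$ be the squared norm of the projection of the $i$-th unit pilot onto the span of the first $\min(i-1,h)$. The norm and direction of a Gaussian vector are independent. Jensen's inequality therefore bounds the conditional mean of $e^{0.9L\varepsilon_i}$, given the earlier pilots, by its Gaussian counterpart, which is at most $10^h$. Since $n\,10^he^{-0.36\rho L}\le e^{-0.02\rho L}$, with probability $1-Ce^{-cL}$ every sequence satisfies
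\[
\sum_{i\le j}\varepsilon_i\le0.4\rho j\qquad\text{for all }j .
\]
Order the indices by decreasing $|w_i|$. Summation by parts gives $\sum_i|w_i|\varepsilon_i\le0.4\rho$.

Let $o_1,\dots,o_{h'}$ be the Gram--Schmidt basis of $u_1,\dots,u_{h'}$, and put $H=\sum_{i\le h'}\operatorname{sgn}(w_i)o_io_i^*$. For $i\le h'$ we have $w_iu_i^*Hu_i\ge|w_i|(1-2\varepsilon_i)$. For $i>h'$ we have $|u_i^*Hu_i|\le\varepsilon_i$. Hence
\[
\tr(H\A_0(w))\ge(0.9\rho-0.8\rho)L-h\ge0.09\rho L .
\]
As $\|H\|_F\le\sqrt k$, this proves \eqref{eq:l1}.

\emph{A small ball estimate.} Let $l=\lfloor L/2\rfloor$ and $j=\lfloor\rho h/400\rfloor$. Let $F(z)$ be the block of $X(z)$ with rows $1,\dots,l$ and columns $l+1,\dots,2l$. Then $F(z)=G_1\operatorname{diag}(z)G_2^*$ with independent standard Gaussian $G_1,G_2$. Call $z$ \emph{spread} if, on some set of at most $k$ indices, its $\ell_1$-mass is at least $\rho/100$ after the $j$ largest entries there are removed. We claim that for a fixed spread $z$,
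\begin{equation}\label{eq:small}
\Pb\big(\|F(z)\|_F\le12\eta L/\sqrt k\big)\le(C\eta)^{c_1L^2}\qquad(\eta>0),
\end{equation}
with absolute $C,c_1$.

On that index set put $p_i=\min(z_i^2,\mu^2)$, where $\mu$ is the $j$-th largest modulus there. Put $p_i=0$ elsewhere. Then $P=\sum p_i\ge\max(j\mu^2,c/k)$, so $p/P$ is a mixture of uniform distributions on $j$-sets. Let $G$ be a standard Gaussian $l\times j$ matrix and $q=\lfloor l/2\rfloor$. Integrate over $G_1$, and use that $\det^{-l}$ is convex and decreasing. For $\xi>0$ this gives
\[
\E e^{-\xi\|F(z)\|_F^2}=\E\det\big(I+\xi G_2\operatorname{diag}(z)^2G_2^*\big)^{-l}
\le\E\det\Big(I+\frac{\xi P}jG^*G\Big)^{-l}\le\Big(\frac{4j}{\xi Pl}\Big)^{qj}.
\]
The last step uses $\E\det(G^*G)^{-q}=\prod_{i=0}^{j-1}\Gamma(l-i-q)/\Gamma(l-i)\le(l/4)^{-qj}$. With $\xi=j/(\zeta^2Pl)$, Markov's inequality gives $\Pb(\|F(z)\|_F\le\zeta l\sqrt P)\le e^{jl}(2\zeta)^{2qj}$. Taking $\zeta=C\eta$ proves \eqref{eq:small}.

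\emph{Case 2: all other $w$.} Now the entries of rank $h<i\le k$ carry at least $0.1\rho$, and each has modulus at most $1/h$. Write $\A(w)=X(w')$, so that $|w_i|/3\le|w_i'|\le4|w_i|$. Let $\eta^2\le\rho/100$ and $N=\lceil k/\eta^2\rceil$.

As in Maurey's method, round each $w_i'$ independently and without bias to an adjacent point of $N^{-1}\mathbb Z$, leaving grid points fixed. The result $z$ has $\E\|z\|_1\le4$ and $\E\|X(z-w')\|_F^2\le36L^2/N$. So some outcome satisfies
\[
\|z\|_1\le12,\qquad\|X(z-w')\|_F\le11\eta L/\sqrt k .
\]
It is spread, because $0.1\rho/3-4j/h-k/N\ge\rho/100$.

In case (a) there are at most $e^{KL^2}(C/\eta^2)^k$ possible $z$. If $k\le c_1L^2/4$ and $\eta=\eta(K)$ is small, the union bound in \eqref{eq:small} is at most $e^{-L^2}$. In case (b) there are at most $(2en/k)^{12N}$ possible $z$. Choose first $\eta$ and then $c$ small, so that the union bound is at most $e^{-cL^2}$. Outside these events,
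\[
\|\A_0(w)\|_F\ge\|F(w')\|_F\ge\eta L/\sqrt k .
\]
This proves the lemma.\qed

\subsection*{B. Proof of Lemma~\ref{lem:select}}
Let $s=\lceil(1+\delta)\alpha L\rceil$ and $\lambda=s/L$. By \eqref{eq:facts}, $\lambda<\beta$ and $cL^2\le s\Lambda\le L^2$. Below, $G$ is a standard complex Gaussian $L\times s$ matrix, and a subscript $J$ selects columns. We use concentration of Lipschitz functions for Gaussian measure and on the unitary group \cite{AS,Meckes}. A $1$-Lipschitz function is subgaussian about its mean, with variance parameter $O(1)$ in the first case and $O(1/s)$ on $U(s)$.

\emph{Step 1: a rare event.} Put $t=\lceil(1+\delta/8)\beta L\rceil$, and let $\Omega$ be the set of matrices satisfying \eqref{eq:typical} for this $t$. On $\Omega$,
\begin{equation}\label{eq:omega}
D\le(1+o(1))\Lambda/(1+\delta/8).
\end{equation}
Comparing the densities \eqref{eq:wishart} for $s$ and $t$ and using Lemma~\ref{lem:wishart}, we obtain
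\[
-\ln\Pb(GG^*/s\in\Omega)\le L^2\big(\mathcal I(t/L)+o(1)\big),\qquad \mathcal I(x)=\int_\lambda^xr-(x-\lambda)r(x).
\]
By \eqref{eq:facts}, $\mathcal I(\beta)=\lambda R-\int_\alpha^\lambda r\le\lambda R-\delta/3$. Also $\mathcal I'(x)\le1/x$ for $x\ge\beta$. Hence $\mathcal I(t/L)\le\lambda R-\delta/3+\delta/8+o(1)$.

On this event the singular values of $G$ are $O(\sqrt s)$. Partition their joint range into $e^{O(L\ln L)}$ cubes of side $1/L$, and keep the most likely part of the event. This gives a set $\mathcal E\subset\mathbb C^{L\times s}$, invariant under left and right unitary multiplication, with
\begin{equation}\label{eq:kappa}
\kappa:=-\ln\Pb(G\in\mathcal E)\le s\Lambda-\delta L^2/5 .
\end{equation}
Let $Z_0$ be Gaussian conditioned on $\mathcal E$ and independent of $G$. For a small fixed $\tau>0$, let $\nu$ be the law of $Z=\sqrt{1-\tau}\,Z_0+\sqrt\tau\,G$.

\emph{Step 2: no subset of columns is too rare.} By reversibility of Gaussian noise, the density of $Z_J$ relative to the standard Gaussian law is $\mathcal L_J=e^\kappa q_J$, where
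\[
q_J(z)=\Pb\big([\sqrt{1-\tau}\,z+\sqrt\tau\,G_J,\ G_{J^c}]\in\mathcal E\big).
\]
We claim that w.h.p., simultaneously for all $J\subset[s]$,
\begin{equation}\label{eq:spread}
\ln\mathcal L_J(Z_J)\le\kappa|J|/s+o(L^2).
\end{equation}
The mean of the left side is the relative entropy of $Z_J$. The columns are exchangeable, so the increments in the chain rule are non-decreasing (Han's inequality). The total relative entropy is at most $\kappa$. Hence the mean lies in $[0,\kappa|J|/s]$.

H\"older's inequality for a Gaussian shift gives the Harnack inequality
\[
q_J(z')\le q_J(z)^{1/p}\exp\frac{\|z-z'\|_F^2}{\tau(p-1)}\qquad(p>1).
\]
Optimizing over $p$ shows that $\Phi=\sqrt{-\ln q_J}$ is $\tau^{-1/2}$-Lipschitz. It is also invariant under left unitary multiplication. To study $\Phi(Z_J)$ we may therefore take $Z_0=\Sigma_0V$, where $\Sigma_0$ holds the singular values and $V$ consists of $L$ rows of an independent Haar unitary. Replacing $\Sigma_0$ by a fixed point of its cube changes $\Phi$ by $O(1)$, and $\|\Sigma_0\|=O(\sqrt s)$. So $\Phi(Z_J)$ is subgaussian with variance parameter $O(1)$.

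A union bound shows that w.h.p.\ $\Phi\ge\E\Phi-C\sqrt s$ for all $2^s$ sets $J$. Since $\E\Phi^2\le\kappa\le L^2$, it follows that $\Phi^2\ge\E\Phi^2-O(L\sqrt s)$. As $\ln\mathcal L_J=\kappa-\Phi^2$ and $s=o(L^2)$, this proves \eqref{eq:spread}.

\emph{Step 3: most columns can be found among the pilots.} We use the planting proof \cite{MNSZ} of the spread lemma \cite{ALWZ}. From the first $n/2$ vectors $a_j$ form $s$ groups of size $N=\lfloor n/(2s)\rfloor\ge e^\Lambda$. Choose $\iota\in[N]^s$ uniformly, and replace the selected vectors by the columns of an independent $Z\sim\nu$. The modified array $A'$ has density $\bar{\mathcal L}=N^{-s}\sum_{\iota'}\mathcal L_{[s]}(A'_{\iota'})$ relative to the Gaussian law. In particular $\Pb(\bar{\mathcal L}(A')\le1/L)\le1/L$.

Draw $\iota'$ from the posterior law of $\iota$ given $A'$, that is, with probabilities $\mathcal L_{[s]}(A'_{\iota'})/(N^s\bar{\mathcal L})$. Then $A'_{\iota'}\sim\nu$. Given $(\iota,Z)$, at most $N^{s-|J|}$ candidates agree with $\iota$ exactly on $J$. For each of them, $\mathcal L_{[s]}$ has conditional mean $\mathcal L_J(Z_J)$. By \eqref{eq:kappa} and \eqref{eq:spread}, the probability that $\iota'$ and $\iota$ agree in more than $\tau s$ places is at most
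\[
o(1)+L\sum_{|J|>\tau s}N^{-|J|}e^{\kappa|J|/s+o(L^2)}\le o(1)+e^{-\tau\delta L^2/5+o(L^2)}\to0 .
\]
So w.h.p.\ all but at most $\tau s$ columns of a matrix with law $\nu$ are among the original $a_j$.

\emph{Step 4: the other columns can be deleted.} Put $\bar\tau=\tau\ln(e/\tau)$ and $Y_0=Z_0Z_0^*/s$. We show that w.h.p., for all $|J|=j\le\tau s$, the matrix $Y'=Z_{J^c}Z_{J^c}^*/(s-j)$ satisfies
\begin{equation}\label{eq:delete}
Y'\succeq cI,\qquad\|Y'-Y_0\|_F\le C(\sqrt{\bar\tau\Lambda}+1).
\end{equation}
In this step $c$ and $C$ depend on $\delta$ but not on $\tau$, provided $\tau$ is small.

Let $Y=ZZ^*/s$. W.h.p.\ both $\|Y_0-I\|$ and $\|GG^*/s-I\|$ are at most $C\sqrt{L/s}$. Given $Z_0$, the matrix $Z_0G^*$ is $\sqrt s\,Y_0^{1/2}$ times a standard Gaussian $L\times L$ matrix. Expanding $ZZ^*$ therefore gives $\|Y-Y_0\|\le C\sqrt{\tau L/s}$, and so $\|Y-Y_0\|_F\le C\sqrt{\tau\Lambda}$.

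By right invariance we may write $Z=T\tilde G$, with $\tilde G$ standard Gaussian and $T=Y^{1/2}(\tilde G\tilde G^*/s)^{-1/2}$. By \eqref{eq:typical}, w.h.p.\ $\|T\|,\|T^{-1}\|\le C$. Moreover,
\begin{equation}\label{eq:diff}
Y'-Y=\frac1{s-j}\,T\big[\,j(\tilde G\tilde G^*/s-I)-(\tilde G_J\tilde G_J^*-jI)\big]T^* .
\end{equation}
There are at most $e^{\bar\tau s}$ sets $J$. Gaussian concentration thus controls a $1$-Lipschitz function for each $J$, simultaneously, to within $C\sqrt{\bar\tau s}$ of its mean. Since $s-j\ge(1+\delta/2)L$, the least singular value of every $\tilde G_{J^c}$ is at least $c\sqrt s$. This gives $Y'\succeq cI$.

Let $\sigma_1\ge\dots\ge\sigma_L\ge0$ be the singular values of $\tilde G_J$, padded with zeros. The same concentration bound gives
\[
\sigma_1+\sqrt j\le C(\sqrt L+\sqrt{\bar\tau s}),\qquad
\Big(\sum_i(\sigma_i-\sqrt j)^2\Big)^{1/2}\le C\big(\sqrt{L\min(L,j)}+\sqrt{\bar\tau s}\big).
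\]
For the second mean we used $\E\max_i|\sigma_i-\sqrt j|\le C\sqrt L$ if $j\ge L$, and $\E\|\tilde G_J\|_F\le\sqrt{Lj}$ otherwise. Multiplying the two bounds gives $\|\tilde G_J\tilde G_J^*-jI\|_F\le C(L\sqrt{\bar\tau s}+s)$. Together with \eqref{eq:diff} and $L^2/s\le C\Lambda$, this proves \eqref{eq:delete}.

Since $\|Y_0-I\|_F\le C\sqrt\Lambda$, we also have $\|Y'-I\|_F\le C\sqrt\Lambda$. By convexity,
\[
D(Y')\le D(Y_0)+\|I-Y'^{-1}\|_F\|Y'-Y_0\|_F\le D(Y_0)+C\sqrt{\bar\tau}\,\Lambda+o(\Lambda).
\]
For small $\tau$, \eqref{eq:omega} makes this at most $(1-\delta/20)\Lambda$. Apply these bounds to the matrix $A'_{\iota'}\sim\nu$ from Step 3, with $J$ the set of its planted columns. The remaining columns form the required set $S$.\qed

\end{document}
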